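# Page-Optimal Approximate Algorithms for Empirical Entropy and Mutual Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling algorithms for empirical entropy and mutual information are analyzed record by record, but storage is read page by page. When the row order is arbitrary and the support is large, their guarantees do not rule out a full scan.

We determine how many of a column's $P$ pages must be read in this setting. For additive error $\delta\to0$ with $\delta\ge P^{-1/2+\Omega(1)}$, the answer for both scores is
$$(1+o(1))\,\frac{2\ln(1/\delta)}{\ln P+2\ln(1/\delta)}\,P .$$
The page size affects neither the rate nor the leading constant. For fixed relative error $\epsilon$ and a fixed score threshold, approximate queries on entropy cost $\Theta(P^\theta/\log^2P)$ pages per attribute, where $\theta=1-\epsilon$ for top-$k$ and $\theta=\frac{1-\epsilon}{1+\epsilon}$ for filtering. On mutual information, both cost $\Theta(P/\log P)$. The algorithms rest on an exact identity that turns entropy under page sampling into an unseen-species problem. No general reduction from pages to records explains these bounds: we show that for distance to uniformity, pages are strictly harder than records.

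**KEYWORDS:** Empirical Entropy; Empirical Mutual Information; Page Sampling

## 1 INTRODUCTION

The empirical entropy of an attribute measures how evenly its values are spread over a table. The empirical mutual information measures how much one attribute reveals about another. Feature selection ranks or filters attributes by these scores. Wang and Ding [18] answer such queries from a random subset of the records, and the SWOPE framework of Chen and Wang [5] shrinks the subset by allowing a relative error.

Two features of [5] prompt our question. First, its theorems concern uniformly sampled records, whereas its experimental section recommends sampling whole pages of a columnar layout. The theorems cover this only if the rows are in random order. Second, its bias bound for mutual information depends on the product of two support sizes. With the supports of up to 1000 used there, this product can reach $10^6$. Yet a column of 31M records, at 4096 records per page, has fewer than 8000 pages. A record sample large enough for the bound would touch almost all of them.

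We therefore ask: *how many pages do these queries need when nothing is assumed about the row order or the support?*

A page holds more information than a record, but a table of $P$ pages can also be far more complex than a table of $P$ records. One value may fill half of one page and a millionth of another, and the counts of different values in a page sample can be strongly dependent. We show that, for entropy and mutual information, $P$ arbitrary pages are nevertheless as easy as $P$ records, whatever the support (Theorems 1–3). Our algorithms run in time nearly linear in the data they read. Theorem 4 shows that the analogous statement fails for another standard score.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A table has $N=PB$ records in an arbitrary fixed order and $h$ candidate attributes. Each column is stored in $P$ pages of $B$ consecutive records. An algorithm may be randomized and adaptive, and its cost is the worst-case number of pages it reads. Entropies are in nats, and $\phi(y)=y\ln y$.

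**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $x_{p,i}$ | the fraction of page $p$ occupied by value $i$ |
| $x_i(S)$, $x_i$ | the sum of $x_{p,i}$ over $p\in S$, and over all pages |
| $H_p$ | $-\sum_i\phi(x_{p,i})\in[0,\ln B]$, the entropy of page $p$ |
| $q$ | the probability that a page is sampled |
| $p_f$ | the failure probability |

**Definition 1 (Scores).** The empirical entropy of attribute $\alpha$ is
$$H(\alpha)=\frac1P\sum_i x_i\ln\frac{P}{x_i}=\ln P-\frac1P\sum_i\phi(x_i).$$
Its empirical mutual information with a target $\alpha_t$ is $I(\alpha_t,\alpha)=H(\alpha_t)+H(\alpha)-H(\alpha_t,\alpha)$.

Let $s$ be either score, and let $\alpha_1^*,\alpha_2^*,\dots$ list the attributes by decreasing score. The two queries are those of [5].

**Definition 2 (Approximate top-$k$ query).** Return distinct attributes $\alpha'_1,\dots,\alpha'_k$, in decreasing order of estimates $\hat s$, with $\hat s(\alpha'_j)\ge(1-\epsilon)s(\alpha'_j)$ and $s(\alpha'_j)\ge(1-\epsilon)s(\alpha^*_j)$ for all $j$. As in [5], the cost depends on the $k$-th score. We assume $s(\alpha_k^*)\ge\eta$ for a given $\eta$.

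**Definition 3 (Approximate filtering query).** Return a set containing every attribute of score at least $(1+\epsilon)\eta$ and none of score below $(1-\epsilon)\eta$.

We put $(\theta,\eta^+)=(1-\epsilon,\ \eta)$ for top-$k$, and $(\theta,\eta^+)=\big(\frac{1-\epsilon}{1+\epsilon},\ (1+\epsilon)\eta\big)$ for filtering.

**Remark.** Throughout, $P\to\infty$, the parameters $\epsilon\in(0,1)$ and $\eta>0$ are fixed, and $\ln(Nh/p_f)=P^{o(1)}$. Our algorithms succeed with probability $1-p_f$. Our lower bounds hold already for success probability $2/3$.

### 2.2 Existing Solutions

Any record sampler can be run at a cost of one page per record. For support size $u$, additive error $\delta$ takes $\Theta\big(\frac{u}{\delta\log u}+\frac{\log^2u}{\delta^2}\big)$ independent records [10, 16, 19]. Separating entropies whose ratio is $\theta$ takes $u^{\theta\pm o(1)}$ records [2, 17]. For mutual information, $u$ counts pairs of values. Since $u$ can be as large as $PB$, these bounds can exceed $P$, as can those of [5, 18]. We know of no earlier guarantee that beats a scan for all supports and layouts.

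## 3 PROPOSED SOLUTION

We first build a general estimator. We then choose its weights for additive error in Section 3.2 and for relative error in Section 3.3.

### 3.1 From Pages to Species

Give each pair $(p,i)$ an independent exponential clock $Z_{p,i}$ of rate $x_{p,i}$. A clock of rate zero never rings. For a value $i$ and a set $S$ of pages, let $T_1<T_2<\cdots$ be the ring times of the clocks of $i$ in $S$. For $j\ge1$, define
$$\tau_{i,j}(S)=\mathbb E\Big[\frac1{T_{j+1}}\Big],\qquad 
\hat\tau_{i,j}(S)=\frac1j\sum_{p\in S}x_{p,i}\min\Big\{\frac{Z_{p,i}}{T_{j+1}},1\Big\}.$$
Both are zero if $i$ occurs on at most $j$ pages of $S$. We omit $S$ when it contains all pages.

**Lemma 1.** *For every value $i$:*

(a) $\sum_{j\ge1}\tau_{i,j}(S)=\phi(x_i(S))-\sum_{p\in S}\phi(x_{p,i})$.

(b) *If $S$ contains each page independently with probability $q$, then*
$$\mathbb E_S[\tau_{i,j}(S)]=q\sum_{m\ge j}\Pr[\mathrm{Bin}(m,q)=j]\,\tau_{i,m}.$$

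(c) *For fixed $S$, $\mathbb E[\hat\tau_{i,j}(S)]=\tau_{i,j}(S)$. Both $j\hat\tau_{i,j}(S)$ and $j\tau_{i,j}(S)$ are nonincreasing in $j$ and lie in $[\max\{0,x_i(S)-j\},\,x_i(S)]$.*

(d) *$\tau_{i,j}(S)$ does not decrease when a page is added to $S$.*

*Proof.* For $y\ge0$,
$$\phi(y)=\int_0^\infty\big(y(1-e^{-t})-(1-e^{-ty})\big)\frac{dt}{t^2},\tag{1}$$
because both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/y$.

(a) Let $Y_t$ count the rings up to time $t$. Since $1/T_{j+1}=\int_0^\infty\mathbf 1[Y_t>j]\,t^{-2}dt$, the left side equals $\int_0^\infty\mathbb E[(Y_t-1)_+]\,t^{-2}dt$. Moreover,
$$\mathbb E[(Y_t-1)_+]=\sum_{p\in S}(1-e^{-tx_{p,i}})-(1-e^{-tx_i(S)}).$$
Now apply Equation 1.

(b) Fix all clocks. Ring $m+1$ overall is ring $j+1$ within $S$ exactly when its own page, and $j$ of the $m$ earlier pages, are sampled.

(c) The claims about $j\hat\tau_{i,j}$ follow from its definition: at most $j$ clocks ring before $T_{j+1}$, and each has rate at most 1. It remains to prove unbiasedness.

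Condition on the order of the rings. Then $T_{j+1}=\sum_{l=0}^jE_l/\lambda_l$, where the $E_l$ are independent standard exponentials and $\lambda_l$ is the total rate remaining after $l$ rings. Let $\Gamma=\sum_{l=0}^j E_l$, so that $j\hat\tau_{i,j}=\Gamma/T_{j+1}$. The vector $(E_l/\Gamma)_l$ is independent of $\Gamma$, and $\mathbb E[1/\Gamma]=1/j$. Hence $\mathbb E[1/T_{j+1}]=\frac1j\mathbb E[\Gamma/T_{j+1}]$.

(d) An additional clock cannot increase $T_{j+1}$. □

Imagine a population in which $\sum_i\tau_{i,m}$ species have $m$ members each. By (a), the total number of species determines the entropy, up to the plain average of the $H_p$. By (b), sampling pages acts on this population as binomial thinning, apart from the factor $q$. Both facts hold for every layout. We can therefore correct for unseen species linearly, in the manner of Good and Toulmin [8].

**Main algorithm.** Algorithm 1 adds such a correction to the entropy of the sample. Given the weights, it takes $O(B|S|\log N)$ arithmetic operations, using sorting and prefix sums.

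> **Algorithm 1: PageEntropy**
>
> **Input:** a rate $q$; weights $w_{i,j}$ and an offset $o_i$ for each value $i$
>
> 1. Put each page in $S$ independently with probability $q$, and read $S$.
> 2. Draw the clocks once, and compute all nonzero $\hat\tau_{i,j}(S)$.
> 3. Return $\displaystyle \hat H=\ln P-\frac1{qP}\sum_i\Big(\phi(x_i(S))+o_ix_i(S)-\sum_{j\ge1}w_{i,j}\hat\tau_{i,j}(S)\Big)$.

**Theoretical analysis.** The next lemma gives the exact bias and bounds the deviation.

**Lemma 2.** *Suppose that $w_{i,0}=1$, $\sum_{j\ge0}w_{i,j}^2\le W^2$ and $0\le o_i\le\ln(eP)$ for all $i$. Put*
$$d_{i,m}=\mathbb E[w_{i,\mathrm{Bin}(m,q)}],\qquad b_i=o_ix_i-\sum_{m\ge1}d_{i,m}\tau_{i,m}.$$
*For $1\le\ell\le qP$, with probability at least $1-5e^{-\ell/3}$,*
$$\Big|\hat H-H(\alpha)+\frac1P\sum_ib_i\Big|=O\Big(W\ln(eN)\sqrt{\ell/(qP)}\Big).$$

*Proof.* Let $\Phi(S)$ be the sum over $i$ in Line 3, with $\tau$ in place of $\hat\tau$. By Lemma 1(a),
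$$\Phi(S)=-\sum_{p\in S}H_p+\sum_i\Big(o_ix_i(S)+\sum_{j\ge1}(1-w_{i,j})\tau_{i,j}(S)\Big).$$
Lemma 1(a,b) and $w_{i,0}=1$ give $\mathbb E[\Phi(S)]=q\sum_i(\phi(x_i)+b_i)$.

Now add a page $p$ to $S$. By Lemma 1(d), no $\tau_{i,j}(S)$ decreases. By Lemma 1(a) and Jensen's inequality, their total increase is
$$\sum_i\big(\phi(x_i(S)+x_{p,i})-\phi(x_i(S))-\phi(x_{p,i})\big)\le\sum_ix_{p,i}\ln\frac{e\,(x_i(S)+x_{p,i})}{x_{p,i}}\le\ln(eP).$$
Thus $\Phi$ changes by at most $c=3W\ln(eN)$. The Doob martingale that reveals the pages one at a time has increments at most $c$ and conditional variances at most $qc^2$. Freedman's inequality [7] gives
$$\Pr[|\Phi-\mathbb E\Phi|\ge t]\le2\exp\Big(-\frac{t^2}{2qPc^2+2ct/3}\Big),$$
which is at most $2e^{-\ell}$ for $t=2c\sqrt{qP\ell}$.

Finally, condition on $S$. The sums $\sum_jw_{i,j}\hat\tau_{i,j}(S)$ are unbiased and independent across $i$. By Lemma 1(c) and Cauchy–Schwarz, the $i$-th lies in an interval of length
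$$\sum_{j\ge1}|w_{i,j}|\min\{1,x_i(S)/j\}\le W\sqrt{2x_i(S)}.$$
By Hoeffding's inequality, their total deviates by more than $W\sqrt{\ell|S|}$ with probability at most $2e^{-\ell}$. Also, $\Pr[|S|>2qP]\le e^{-qP/3}$. Dividing by $qP$ completes the proof. □

We always take $\ell=3\ln(30h/p_f)=P^{o(1)}$, so that up to $3h$ estimates fail with total probability at most $p_f/2$. To bound the worst-case cost, we abort if $|S|>qP+(qP)^{2/3}$. At our rates this has probability $\exp(-P^{\Omega(1)})$.

### 3.2 Additive Estimation

Define
$$q^*(\delta)=\frac{2\ln(1/\delta)}{\ln P+2\ln(1/\delta)}.$$

**Theorem 1.** *Let $\delta\to0$ with $\delta\ge P^{-1/2+\gamma}$ for a fixed $\gamma>0$. For every page size $B$, estimating $H(\alpha)$ within $\pm\delta$ has optimal cost $(1+o(1))\,q^*(\delta)P$. The algorithm needs no support bound, and the lower bound holds for support size at most $P$.*

For example, a third of the pages gives error $P^{-1/4+o(1)}$, and this exponent is optimal. The algorithm uses the following weights for all values.

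**Lemma 3.** *For $q\le1/2$ and $r\ge1$, there are weights with $w_0=1$ such that $d_m=\mathbb E[w_{\mathrm{Bin}(m,q)}]$ satisfies $\sum_{m\ge1}|d_m|/m\le3e^{-r/2}$, and*
$$\|w\|_2=O\big(r^2e^{(r+1)(1/(2q)-1)}\big).$$

*Proof.* Let
$$G(\omega)=1+\Big(1-\frac1\omega\Big)(1-e^{-\omega})e^{-r\omega},\qquad F(\omega)=\Big(q+\frac{1-q}\omega\Big)G(\omega).$$
The function $G$ is entire with $G(0)=0$, so $F$ is entire. Define
$$\sum_jw_jy^j=F\Big(\frac1{q(1-y)}-\frac{1-q}q\Big).$$
Then $w_0=F(1)=1$. For $|z|<1$,
$$\sum_md_mz^m=\frac{1}{1-(1-q)z}\sum_jw_j\Big(\frac{qz}{1-(1-q)z}\Big)^j=G\Big(\frac1{1-z}\Big).$$
Here $\omega=1/(1-z)$ has $\operatorname{Re}\omega\ge1/2$ and $|1-1/\omega|\le1$, so $|G(\omega)-1|\le2e^{-r/2}$. Parseval's identity gives $\sum_{m\ge1}d_m^2\le4e^{-r}$, and Cauchy–Schwarz gives the first bound.

For $|y|<1$, the argument of $F$ has real part at least $-a$, where $a=1/(2q)-1\ge0$. If $|\omega|\ge\frac1{r+1}$ and $\operatorname{Re}\omega\ge-\max\{a,\frac1{r+1}\}$, bounding each factor gives $|F(\omega)|=O(r^2e^{(r+1)a})$. The maximum principle extends this to $|\omega|<\frac1{r+1}$. Parseval's identity now bounds $\|w\|_2$. □

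*Proof of the upper bound in Theorem 1.* Take $o_i=0$, $r=2\ln(6/\delta)$ and $q=(1+\xi)q^*(\delta)$. Here $\xi>0$ is a constant small enough that $q\le1/2$. Since $\tau_{i,m}\le x_i/m$, the bias is at most $3e^{-r/2}=\delta/2$. Since $r+1\sim2\ln(1/\delta)$,
$$W/\delta=O\big(r^2e^{(r+1)(1-q)/(2q)}\big)\le P^{\frac1{2(1+\xi)}+o(1)}.$$
The deviation in Lemma 2 is therefore $WP^{-1/2+o(1)}=o(\delta)$. As $\xi$ is arbitrary, the bound follows. □

For a *fixed* $\delta\in(0,1)$, take the same $r$ and $q=2(r+1)/\ln P$. Then $W=O(P^{1/4})$, so error $\delta$ costs
$$O\big(P\log(2/\delta)/\log P\big)\ \text{pages}.\tag{2}$$
All lower bounds are deferred to Section 5.

### 3.3 Approximate Top-k and Filtering Query Processing

**Theorem 2.** *For every page size $B$, approximate top-$k$ and filtering queries on empirical entropy can be answered with $O(hP^\theta/\log^2P)$ pages. This is optimal, already for support size at most $P$, provided $k\le h/2$ in the top-$k$ case.*

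**Deriving the weights.** We make each value's bias nonnegative and small relative to that value's contribution to the entropy. Set
$$\theta'=\theta+\frac1{\ln P},\qquad \kappa=\Big\lfloor \frac{P^{1-\theta'}}e\Big\rfloor,\qquad L=\Big\lceil\frac{\theta\ln P}{40}\Big\rceil,$$
$$\beta=\frac{\theta(1-\theta)}4,\qquad q=\frac{16}{\beta\kappa L\ln P},\qquad\Lambda=\frac{8L}q.$$
Then $qP=\Theta(P^\theta/\log^2P)$.

**Lemma 4.** *There are weights with $w_0=1$ and $\|w\|_2\le P^{\theta/8+o(1)}$ for which $d_m=(1-m/\kappa)g_m$, where $0\le g_m\le1$ and $\sum_{m\ge1}g_m\le\beta\kappa\ln P$.*

*Proof.* Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and let
$$U(t)=\frac{1-\mathsf T_L(1-2t)}{2L^2t},\qquad\text{so that}\qquad U(\sin^2\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2.$$
This is a polynomial with $U(0)=1$. On $[0,1]$ we have $0\le U(t)\le\min\{1,1/(L^2t)\}$. For $t\ge1$ we have $|U(t)|\le(4t)^L/(L^2t)$.

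Put $g_m=U(m/\Lambda)^2(1-q)^m$. Since $(4t)^{2L}e^{-8Lt}\le1$, we get $g_m\le\min\{1,(\Lambda/(L^2m))^2\}$ for all $m\ge1$. Hence $\sum_{m\ge1}g_m\le2\Lambda/L^2=\beta\kappa\ln P$.

Let $Q(t)=(1-t/\kappa)U(t/\Lambda)^2$ and $w_j=(\frac{1-q}q)^j\Delta^jQ(0)$, where $\Delta$ is the forward difference. Newton's formula gives $d_m=(1-q)^mQ(m)$, as required.

We have $w_j=0$ for $j\ge2L$. For $j<2L$, the difference $\Delta^jQ(0)$ equals $Q^{(j)}(t)$ for some $t\in[0,j]$. Since $|U|\le11^L$ on the complex disc of radius 2, Cauchy's estimate gives
$$|w_j|\le\frac{j!}{(q\Lambda)^j}\max_{|z|\le2\Lambda}|Q(z)|\le\Big(1+\frac{2\Lambda}\kappa\Big)121^L\le P^{\theta/8+o(1)}.\qquad\square$$

**Main algorithm.** Algorithm 2 first uses a small pilot sample to exempt frequent values from the correction.

> **Algorithm 2: Top-$k$ and Filtering on Empirical Entropy**
>
> For each attribute $\alpha$:
>
> 1. Draw $\lceil P^{2\theta/3}\rceil$ independent uniform records, and mark the values seen.
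> 2. For marked $i$, set $w_{i,0}=1$, $w_{i,j}=0$ for $j\ge1$, and $o_i=\ln(1/q)$.
> 3. For unmarked $i$, use the weights of Lemma 4 and $o_i=\sum_{m=1}^{\kappa}d_m/m$.
> 4. Run Algorithm 1, and set $\hat s(\alpha)=\hat H-\zeta$, where $\zeta=P^{-\theta/4}$.
>
> For top-$k$, return the $k$ attributes of largest $\hat s$. For filtering, return those with $\hat s\ge(1-\epsilon)\eta$.

*Proof of the upper bound in Theorem 2.* The cost is as claimed. Except with probability $hP\exp(-P^{\theta/6})$, every unmarked value has $x_i\le P^{1-\theta/2}$. Condition on such a pilot.

For a marked value, $b_i=\sum_{m\ge1}(1-q)^m(x_i/m-\tau_{i,m})$, which lies in $[0,1/q]$ by Lemma 1(c). The marked values thus contribute between $0$ and $P^{-\theta/3+o(1)}\le\zeta$ to $\frac1P\sum_ib_i$.

For an unmarked value that occurs in the column, drop the index $i$. Then
$$b=\sum_{m\le\kappa}d_m\Big(\frac xm-\tau_m\Big)+\sum_{m>\kappa}|d_m|\tau_m\ \ge 0.$$
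Let $a=\kappa\tau_\kappa/x\in[0,1]$ and $y=(1-a)x$. By Lemma 1(c), $m\tau_m\ge ax$ for $m\le\kappa$, and $m\tau_m\le ax$ for $m>\kappa$. The second sum is therefore at most $(ax/\kappa)\sum_m g_m\le\beta ax\ln P$. The first is at most
$$\sum_{m\le\kappa}\min\{1,y/m\}\le(1-\theta')\,y\ln(P/y).\tag{3}$$
To verify Equation 3, bound its left side by $y\ln(e\kappa)$ if $y\le1$, by $y\ln(e\kappa/y)$ if $1\le y\le\kappa$, and by $y$ if $y\ge\kappa$. The first two cases follow from $\ln(e\kappa)\le(1-\theta')\ln P$, and the last from $y\le P^{1-\theta/2}$.

Next, $y\ln(P/y)\le(1-a)x\ln(P/x)+ax$. Since $\ln(P/x)\ge\frac\theta2\ln P$, we also have $1+\beta\ln P\le(1-\theta')\ln(P/x)$ for large $P$. Together these give
$$0\le b\le(1-\theta')\,x\ln(P/x).$$

The deviation in Lemma 2 is at most $P^{-3\theta/8+o(1)}\le\zeta$. Summing over the values, every attribute satisfies
$$\theta'H(\alpha)-3\zeta\le\hat s(\alpha)\le H(\alpha).$$
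In particular, $\hat s(\alpha)\ge\theta H(\alpha)$ whenever $H(\alpha)\ge\theta\eta$. This proves correctness for filtering.

For top-$k$, each of the true first $j$ attributes has an estimate of at least $\theta H(\alpha_j^*)$. Hence $H(\alpha'_j)\ge\hat s(\alpha'_j)\ge\theta H(\alpha^*_j)\ge\theta\eta$, and both conditions of Definition 2 follow. □

## 4 EXTENSION TO EMPIRICAL MUTUAL INFORMATION

Reading the same page position in two columns reveals a page of their pair column. Our bounds do not involve the support, so the joint entropy is no harder than the marginal ones.

**Theorem 3.** *The following hold for every page size $B$.*

(a) *For $\delta$ as in Theorem 1, the optimal number of page positions for estimating $I(\alpha_t,\alpha)$ within $\pm\delta$ is $(1+o(1))\,q^*(\delta)P$. The lower bound holds even if both supports have size at most $\sqrt P$.*

(b) *Approximate top-$k$ and filtering queries on empirical mutual information can be answered with $O(hP/\log P)$ pages. If $\eta^+<\ln2$, this is optimal already for a known binary target, provided $k\le h/2$ in the top-$k$ case.*

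*Proof of the upper bounds.* Estimate the three entropies within $\delta/3$ from one set $S$. Since $q^*(\delta/3)\sim q^*(\delta)$, this proves (a).

For (b), use Equation 2 to estimate every score within $\delta=\epsilon(1-\epsilon)\min\{\eta,1\}/2$. For filtering, compare the estimates with $\eta$. For top-$k$, sort by the estimates. Then $s(\alpha'_j)\ge s(\alpha_j^*)-2\delta\ge(1-\epsilon)s(\alpha_j^*)$ and $\delta\le\epsilon s(\alpha'_j)$, as required. □

Thus relative error saves a polynomial factor over a scan for entropy, but only a logarithmic factor for mutual information.

## 5 THEORETICAL ANALYSIS

This section proves the lower bounds, and then shows that other scores do depend on the page size. We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability.

All hard instances have the following form. Given a distribution $\pi$ on the nonnegative integers, draw $K_1,\dots,K_n$ independently from $\pi$. Give $K_i$ pages *type* $i$, give the other $K_0=P-\sum_{i\ge1}K_i$ pages type 0, and shuffle the pages. If $K_0<0$, give all pages type 0. The type of a page determines its contents. Unless stated otherwise, a page of type $i$ holds $B$ copies of value $i$. Let $\pi_q$ be the law of $\mathrm{Bin}(K,q)$ for $K\sim\pi$.

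**Lemma 5.** *Let $\pi^0,\pi^1$ have the same mean $\mu$ and variances at most $v$. Suppose that*

- *$q\le1-\Omega(1)$ and $qP\to\infty$;*
- *$n\mu\le(1-\Omega(1))P$ and $nvq=o(P)$;*
- *$(\pi^0_q)^{\otimes n}$ and $(\pi^1_q)^{\otimes n}$ are at total variation distance $o(1)$.*

*Then, for every fixed $\xi>0$, an algorithm reading at most $(1-\xi)qP$ pages distinguishes the two instances with advantage $o(1)$.*

*Proof.* Because the pages are shuffled, adaptive reads yield a uniform sample without replacement. With probability $1-o(1)$, they can be simulated from the type counts of a rate-$q$ sample. Given the $K_i$, these counts are independent with laws $\mathrm{Bin}(K_i,q)$.

Let $\bar K=\lceil P-n\mu\rceil=\Omega(P)$. Chebyshev's inequality gives $|K_0-\bar K|=o_{\mathbb P}(\sqrt{P/q})$, which is also $o_{\mathbb P}(P)$. The total variation distance between $\mathrm{Bin}(t,q)$ and $\mathrm{Bin}(t+1,q)$ is
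$$q\max_j\Pr[\mathrm{Bin}(t,q)=j]=O(\sqrt{q/t}).$$
So the count of type 0 can be replaced by an independent $\mathrm{Bin}(\bar K,q)$ at a cost of $o(1)$. The last hypothesis covers the remaining counts. □

**Proof of the lower bounds in Theorems 1 and 3(a).** Fix a small $\xi>0$, and put $r=2(1-\xi)\ln(1/\delta)$ and $q=(1-2\xi)q^*(\delta)$. Then $r(1-q)/q\ge(1+\xi)\ln P$.

*The two distributions.* For $a\ge1$, let
$$f_a(z)=(1-z)^8\exp\Big(\frac a2-\frac a{1-z}\Big)=\sum_mc_m(a)z^m.$$
On the unit disc the exponential has modulus at most 1, so $f_a$ and its first four derivatives are $O(a^4)$. Parseval's identity gives $\sum_m(m+1)^8c_m(a)^2=O(a^8)$.

By Cauchy–Schwarz, there is an absolute constant $C$ such that $\sigma_m=c_m(r)/(Cr^4)$ satisfies $\sum_m(m+1)^3|\sigma_m|\le1$. Letting $z\uparrow1$ shows that $\sum\sigma_m=\sum m\sigma_m=0$. Let $\rho$ be the distribution with $\rho_m\propto(m+1)^{-5}$, and set
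$$\pi^0=\sigma^++(1-\tfrac12\|\sigma\|_1)\rho,\qquad\pi^1=\sigma^-+(1-\tfrac12\|\sigma\|_1)\rho,$$
where $\sigma^\pm$ are the positive and negative parts of $\sigma$. These distributions have a common mean $\mu=\Theta(1)$ and bounded third moments.

*Indistinguishability.* Thinning substitutes $1-q+qy$ for $z$, and
$$f_r(1-q+qy)=q^8e^{-r(1-q)/(2q)}f_{r/q}(y).$$
Hence $\sum_j(j+1)^8(\pi_q^0(j)-\pi_q^1(j))^2=O(P^{-1-\xi})$.

The quantity $q\Pr[\mathrm{Bin}(m,q)=j]$ is the probability that success $j+1$ occurs at trial $m+1$. That trial number has mean $(j+1)/q$, so Jensen's inequality gives $\rho_q(j)=\Omega(q^4(j+1)^{-5})$. Since $q=\Omega(1/\log P)$,
$$\chi^2(\pi^0_q\,\|\,\pi^1_q)=O(q^{-4}P^{-1-\xi})=o(1/P).$$
Lemma 5 therefore applies with $n=\nu^2$, where $\nu=\lfloor\sqrt{P/r}\rfloor$.

*The gap.* In either instance,
$$H(\alpha)=\ln P-\frac{\phi(\bar K)+n\,\mathbb E[\phi(K_1)]}P+O_{\mathbb P}\Big(\frac{\ln P}{\sqrt P}\Big).$$
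By Equation 1, the two centers differ by
$$\frac n{CPr^4}\int_0^\infty f_r(e^{-t})\frac{dt}{t^2}.$$
The integrand is positive, and $f_r(e^{-t})=\Omega(e^{-r/2})$ for $t\ge r$. The gap is thus $\Omega(\delta^{1-\xi}/r^6)$, which dominates both $\delta$ and the fluctuation. An accurate estimate distinguishes the instances, so it needs more than $(1-\xi)(1-2\xi)q^*(\delta)P$ pages. This proves Theorem 1.

*Mutual information.* Identify the types $1,\dots,n$ with the pairs in $\{1,\dots,\nu\}^2$, and type 0 with $(0,0)$. The joint entropy is the one just analyzed. In either column, the page totals $R_1,\dots,R_\nu$ of the nonzero values are independent, with mean $\nu\mu$ and variance $O(\nu)$. We have
$$0\le\phi(R_l)-\phi(\nu\mu)-\phi'(\nu\mu)(R_l-\nu\mu)\le\frac{(R_l-\nu\mu)^2}{\nu\mu},$$
so $\sum_l\phi(R_l)=\nu\phi(\nu\mu)+O_{\mathbb P}(\sqrt P\ln P)$. The marginal entropies therefore have the same centers in both instances, and the gap carries over to $I(\alpha_t,\alpha)$. □

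The two queries need a large ratio between scores. We obtain it from a second pair of distributions.

**Lemma 6.** *Let $\kappa,R\ge8$ be integers, $L=\lceil\ln P\rceil$, and $q=1/(100\kappa RL)$. There are distributions $\pi^0,\pi^1$ of mean 1 and variance $o(1/q)$ such that $\pi^0(1)\ge1-7/R$, every nonzero point of the support of $\pi^1$ exceeds $\kappa$, and $\|\pi_q^0-\pi_q^1\|_1\le P^{-2}$.*

*Proof.* Take the nodes $0$, $\kappa$, and $\kappa Rj^2$ for $1\le j\le L$. Give node $t$ the divided-difference weight $\sigma(t)\propto1/\prod_{t'\ne t}(t-t')$, scaled so that $\sigma(0)=1$. These weights annihilate every polynomial of degree at most $L$. Direct calculation gives $\sigma(\kappa)<0$ and
$$|\sigma(\kappa Rj^2)|=\frac{2}{Rj^2-1}\cdot\frac{\binom{2L}{L+j}}{\binom{2L}{L}}\le\frac4{Rj^2}.\tag{4}$$
Hence $A=\|\sigma^+\|_1=\|\sigma^-\|_1$ lies in $[1,1+7/R]$. Define
$$\pi^0(t+1)=\frac{\sigma^+(t)}{A(t+1)},\qquad\pi^1(t+1)=\frac{\sigma^-(t)}{A(t+1)},$$
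and put the remaining mass at 0. The means are 1, the moments agree through order $L+1$, and the claims about $\pi^0(1)$ and the support of $\pi^1$ hold. By the equality in Equation 4, the second moments are $O(\kappa\sqrt L)=o(1/q)$.

Both distributions are supported on $[0,2\kappa RL^2]$. Expanding $\mathbb E(1-q+qy)^K=\sum_lq^l(y-1)^l\,\mathbb E\binom Kl$ gives
$$\|\pi_q^0-\pi_q^1\|_1\le\sum_{l>L}\Big(\frac{4eq\kappa RL^2}{l}\Big)^l\le8^{-L}\le P^{-2}.\qquad\square$$

**Proof of the lower bounds in Theorems 2 and 3(b).** Call a column *high* if its score is at least $\eta^+$, and *low* if its score is below $\theta\eta^+$. We first construct random high and low columns that cannot be distinguished with $M$ reads.

*Entropy.* Use Lemma 6 with $R=\lceil\ln P\rceil$ and $\kappa=\lceil e^{10}P^{1-\theta}\rceil$, and take $n=\lceil\eta^+P/(\ln P-8)\rceil$. Under $\pi^0$, with probability $1-o(1)$, at least $n(1-8/\ln P)$ types occur on exactly one page. The column is then high.

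Under $\pi^1$, the total $\Sigma=\sum_{i\ge1}K_i$ equals $n(1+O_{\mathbb P}(P^{-\theta/3}))$, and type 0 contributes at most $\Sigma/P$ to the entropy. So, with probability $1-o(1)$,
$$H(\alpha)\le\frac\Sigma P\Big(\ln\frac P\kappa+1\Big)\le\eta^+\,\frac{\theta\ln P-9+o(1)}{\ln P-8}<\theta\eta^+.$$
Lemma 5 gives $M=\Omega(P^\theta/\log^2P)$.

*Mutual information.* Let the target be 0 on the first $P'=\lfloor P/2\rfloor$ pages and 1 on the rest. Use Lemma 6 with $\kappa=R$ a large constant, and take $n=\lfloor(1-1/R)P'\rfloor$. The first $P'$ pages of the candidate form the random instance. Its other pages are fixed: one page of each type $1,\dots,n$, and type 0 elsewhere.

Let $e^*$ be the least error rate for predicting the target from the candidate. The following hold with probability $1-o(1)$.

- Under $\pi^0$, at least $(1-8/R)n$ types occur once in each half, so $e^*\ge\frac12(1-9/R)-o(1)$.
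- Under $\pi^1$, at most $P'/R$ nonzero types occur in the first half, so $e^*\le1/R+o(1)$.

The conditional entropy of a binary target lies between $2e^*\ln2$ and the binary entropy of $e^*$. For large $R$, the score is therefore arbitrarily close to 0 under $\pi^0$ and to $\ln2$ under $\pi^1$. Lemma 5, applied to the first half, gives $M=\Omega(P/\log P)$.

*Many attributes.* In either construction, condition the two columns on being high and low respectively. This changes their laws by $o(1)$. For top-$k$, include $k-1$ fixed high columns. Draw all other columns independently from the low law, and let $J$ be a uniformly random one of them. There are at least $h/2$ choices for $J$, and at least two in the top-$k$ case.

Suppose an algorithm reads at most $hM/20$ pages. For filtering, let $\mathcal A$ be the event that it returns $J$. For top-$k$, let $\mathcal A$ be the event that it returns exactly $J$ and the fixed columns. Then $\Pr[\mathcal A]\le1/2$, and column $J$ is read more than $M$ times with probability at most $1/10$.

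The union of these two events has probability at most $0.6$, and it can be decided with $M$ reads of column $J$. If column $J$ is instead drawn from the high law, correctness forces $\Pr[\mathcal A]\ge2/3$. This contradicts indistinguishability, so the cost is $\Omega(hM)$. □

**Pages can be harder than records.** For a column with values in $\{1,\dots,P\}$, the total variation distance to the uniform distribution is $\Psi=1-\frac1P\sum_i\min\{x_i,1\}$. When $B=1$, this is a distinct count, and any fixed fraction of the records gives error $P^{-\Omega(1)}$ [14]. The same is false for pages.

**Theorem 4.** *For every fixed $q_0\in(0,1)$, there is a page size $B=O(\log P)$ for which estimating $\Psi$ within $\pm\ln^{-3}P$ needs more than $q_0P$ pages.*

By Theorem 1, entropy at this accuracy needs only $O(P\log\log P/\log P)$ pages.

*Proof.* Let $q=(1+q_0)/2$, $B=\lceil\ln P/\ln(1/q)\rceil$ and $n=\lfloor P/B^2\rfloor$. Let $\pi^0$ and $\pi^1$ be $\mathrm{Bin}(2B,1/2)$ conditioned to be even and odd. Their difference has generating function $2(\frac{1-z}2)^{2B}$. Hence both have mean $B$ and variance $B/2$, and $\|\pi^0_q-\pi^1_q\|_1=2q^{2B}\le2P^{-2}$. Lemma 5 applies.

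Fill a page of type $i\ge1$ with $B$ distinct values reserved for that type. Fill the pages of type 0 with one further value. Type $i\ge1$ then contributes $\min\{K_i,B\}$ to the sum in $\Psi$.

The second difference of $m\mapsto\min\{m,B\}$ is $-1$ at $m=B-1$ and zero elsewhere. The two expectations of $\min\{K_i,B\}$ therefore differ by $2\cdot4^{-B}\binom{2B-2}{B-1}=\Theta(B^{-1/2})$. So the centers of $\Psi$ differ by $\Theta(B^{-5/2})$, which dominates both $\ln^{-3}P$ and the fluctuation $O_{\mathbb P}(P^{-1/2})$. □

## 6 RELATED WORK

Block-level sampling has been studied for histograms and distinct values by Chaudhuri et al. [4], who count each value once per block. Andoni et al. [1] give block-optimal tests for distinctness, uniformity and identity. Narayanan et al. [11] give instance-optimal or nearly instance-optimal block samplers for means, quantiles and histograms. None of these treats entropy, where the multiplicities inside a page cannot be discarded.

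Several of our tools come from earlier work. Cohen [6] uses exponential variables and Laplace transforms to reduce concave frequency statistics to distinct counting in streams. This is the closest precedent for Lemma 1(a). Chao et al. [3] relate entropy to species discovery under record sampling. Linear corrections for unseen species go back to [8], with logarithmic extrapolation in [12] and Chebyshev weights in [20].

Polyanskiy and Wu [14] show that a fraction $q\le1/2$ of $P$ records determines the normalized distinct count with optimal error $P^{-q/(2(1-q))}$, up to logarithmic factors. Theorem 1 has the same exponent. Our analytic weights and the function $f_a$ follow the complex-analytic approach of [13, 14].

The hard instances for Theorems 1–3 use constant pages, so they are record-level constructions, built by moment matching as in [15, 17, 19]. Han et al. [9] study the related problem of additive estimation under an entropy bound. Our main contribution is the structure in Lemmas 1 and 2, which lets an algorithm meet these record-level limits on every page layout and every support.

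## 7 CONCLUSION

We determined the page cost of approximating empirical entropy and mutual information on arbitrarily ordered tables. The bounds are sharp in the leading constant for vanishing additive error, and up to constants for the top-$k$ and filtering queries of Chen and Wang. They are worst-case and asymptotic, and we have not evaluated the algorithms experimentally. We leave open whether the page size affects the leading constant at fixed error.
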